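\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\EE{{\bf E}}
\def\PP{{\bf P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\nor}{\operatorname{nor}}
\newcommand{\rar}{\operatorname{rar}}

\title{Computing the Capacity of NAND Flash Memory Channels without Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the maximization of the mutual information rate over order-$m$ Markov inputs for the one dimensional causal NAND flash memory channel with $M\ge2$ levels and output coupling variance less than one. Li, Kav\v{c}i\'{c} and Han proved that the maxima converge to the capacity $C$, and asked whether the rate is concave, as the known guarantees for capacity algorithms require. We first prove that the generalized Blahut--Arimoto algorithm needs no such assumption: run with exact expectations from the uniform input, its $t$-th iterate has rate at least $C-(\log M)/t$, up to an error that, for fixed $t$, decays faster than any power of $m$. We then answer the question negatively: for every such channel and all large $m$, the rate is not even quasi-concave in the edge probabilities. Finally, we show that the starting point matters. For every $\eps>0$ we construct a fixed channel, with a very large alphabet and weak or zero interference, such that for every large $m$ the rate has a local maximum of value at most $\eps C$, and the algorithm never exceeds $\eps C$ from an open set of initial inputs.
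\end{abstract}

\section{Introduction}

Programming a NAND flash cell shifts the voltages of its neighbors by a random amount, and this interference limits the number of bits that a cell can hold. Asadi, Huang, Kav\v{c}i\'{c} and Santhanam~\cite{AHKS} modelled the effect as a channel with input and output memory, whose capacity is the limit of storage efficiency. We consider the one dimensional causal form of their model studied in~\cite{LKH}:
\begin{equation}\label{channel}
Y_n=X_n+A_nX_{n-1}+B_n(Y_{n-1}-E_{n-1})+W_n+U_n,
\end{equation}
where
\begin{itemize}
\item[(i)] the inputs $X_n$ lie in a set $\mathcal X\subset\mathbb R$ of $M\ge2$ levels;
\item[(ii)] $A_n,B_n,E_n,W_n$ are centered Gaussian with variances $\sigma_A^2$, $\sigma_B^2<1$, $\sigma_E^2$ and $1$;
\item[(iii)] $U_n$ is uniform on $(\alpha_1,\alpha_2)$;
\item[(iv)] all these noise variables are independent of each other and of the input.
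\end{itemize}
We allow $\sigma_A=0$ and $\sigma_B=0$; when both vanish the channel is memoryless. Let $C$ be the supremum of the mutual information rate over stationary Markov inputs of all finite orders. Li, Kav\v{c}i\'{c} and Han~\cite[Theorem 5.1]{LKH} proved that $C$ is the operational capacity (see~\cite{CS} for finite-state channels).

To compute $C$, one must still maximize the rate over the chains of a given order. The standard tool is the generalized Blahut--Arimoto algorithm (GBAA) of Kav\v{c}i\'{c}~\cite{Kav} and Vontobel, Kav\v{c}i\'{c}, Arnold and Loeliger~\cite{VKAL}, which extends the classical algorithm of~\cite{Ari,Bla}. Its local behavior is analyzed in~\cite{VKAL}, where its global behavior is left to concavity conjectures. The algorithms of Han~\cite{Han} and of Wu, Han, Anantharam and Marcus~\cite{WHAM} also converge globally under concavity assumptions, and only locally without them. Concavity holds at a fixed order in special cases~\cite{HM,LH}, and Li and Han~\cite{LH} found finite-state channels for which it fails. For flash memory channels it is posed as an open question in~\cite{LKH}.

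We answer this question, together with the algorithmic question behind it.
\begin{itemize}
\item \emph{The algorithm computes the capacity} (Theorem~\ref{thm:gbaa}). For every channel~(\ref{channel}), the $t$-th iterate of the order-$m$ GBAA, started from the uniform input, is within $(\log M)/t+O(m^{-p})$ of $C$ for every $p$. The expectations in the algorithm are evaluated exactly. The implied constant depends on $t$, $p$ and the channel, so the theorem says nothing about $t\to\infty$ at a fixed order.
\item \emph{Concavity always fails} (Theorem~\ref{thm:concave}). For every channel~(\ref{channel}) and every sufficiently large $m$, the rate is not quasi-concave in the edge probabilities.
\item \emph{Local search can be trapped at every large order} (Theorem~\ref{thm:trap}). For each $\eps>0$ there is a fixed channel for which, at every large order, the rate has a local maximum of value at most $\eps C$, and the GBAA never exceeds $\eps C$ from an open set of starting points. The channel may be taken memoryless or weakly coupled. Its alphabet is far larger than that of any device.
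\end{itemize}
To our knowledge, the first result is the first global guarantee for the GBAA on a noisy channel with memory that assumes no concavity. The third shows that raising the order does not by itself remove bad local maxima.

The difficulty in the first result is that the GBAA sees only windows of length $m+1$, whereas the gradient of the rate has infinite range. We show that, for any fixed number of iterations, the range is effectively bounded uniformly in $m$. Arimoto's telescoping argument~\cite{Ari}, in the proximal form of~\cite{MD}, then applies. For the third result we build a low-rate convolutional code that visits every state of the chain and enforces itself: after any single violation of its checks, exponentially many codewords explain the output, and together they explain it much better than the transmitted sequence does.

The paper is organized as follows. Section~\ref{sec:markov} collects basic estimates and defines the algorithm. Section~\ref{sec:local} shows that its update is quasi-local. Section~\ref{sec:code} constructs the self-enforcing code, and Section~\ref{sec:main} proves the three theorems. Logarithms are natural, and $K$ denotes constants that do not depend on $m$ and may change from line to line.

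\section{Markov Inputs}\label{sec:markov}

Given the input, $Y$ is a Markov chain. Its transition density $f(y_n|x_{n-1},x_n,y_{n-1})$ is the average over $(U_n,E_{n-1})$ of the Gaussian density with mean $x_n+U_n$ and variance $1+\sigma_A^2x_{n-1}^2+\sigma_B^2(y_{n-1}-E_{n-1})^2$. Unless a starting time is specified, the channel has been running since time $-\infty$.

\begin{lemma}\label{lem:channel}
a) $e^{-K(1+y^2+y'^2)}\le f(y|x',x,y')\le1$.

b) $\EE[Y_n^2|X,Y_{n-1}]\le\sigma_B^2Y_{n-1}^2+K$, and $\EE[|Y_n|^{p_0}|X]\le K$ for some $p_0>2$.

c) Run the channel twice with the same inputs at times $\ge0$, from $Y_0=y$ and from $Y_0=y'$. For $n\ge1$, the two laws of $Y_n^\infty$ are within $\sigma_B^n|y-y'|$ in total variation.
\end{lemma}

\begin{proof}
For a), restrict the average to $|E_{n-1}|\le1+\sigma_E$. The first claim of b) is a direct computation. The second follows from Minkowski's inequality, as in~\cite[Lemma 2.1]{LKH}, once $p_0$ is chosen with $\EE|B_n|^{p_0}<1$. For c), condition on all the noise variables except $W_n$, using the same values in both runs. The two versions of $Y_n$ are then Gaussian with variance $1$, and their means differ by $(y-y')B_1\cdots B_n$.
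\end{proof}

For an input of order $m\ge1$, the \emph{state} at time $n$ is $S_n=X_{n-m+1}^n$ and the \emph{edge} at time $n$ is $X_{n-m}^n$. An edge $w$ leads from its prefix $w^-$ to its suffix $w^+$, with transition probability $P(w)$. A stationary chain $\mu$ is determined by its edge law $q(w)=\mu(w^-)P(w)$, and these laws form a polytope $\mathcal Q_m$. This is the parametrization of~\cite{VKAL}, in which the entropy rate is concave. We write $I(\mu)$, $I(q)$ or $I(P)$ for $\lim_n\frac1nI(X_1^n;Y_1^n)$. Put
\[
v_n(s,y)=I(X_1^n;Y_1^n|S_0=s,Y_0=y),\qquad \iota_n(s,y)=I(X_1;Y_1^n|S_0=s,Y_0=y).
\]
Then $0\le\iota_n\le\log M$, and the chain rule gives
\begin{equation}\label{additive}
v_n(s,y)=\sum_{i=0}^{n-1}\EE[\iota_{n-i}(S_i,Y_i)\,|\,S_0=s,Y_0=y].
\end{equation}

\begin{lemma}\label{lem:rate}
If $S_0$ has the stationary law and $\EE|Y_0|\le K$, then $\EE v_n(S_0,Y_0)=nI(q)+O(m)$, uniformly in $n$ and $q$. Moreover, $I$ is continuous on $\mathcal Q_m$.
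\end{lemma}

\begin{proof}
By~(\ref{additive}) and Lemma~\ref{lem:channel}~c), $|v_n(s,y)-v_n(s,0)|\le K(1+|y|)$. Also
\[
0\le v_{n+n'}(s,y)-v_n(s,y)-\EE[v_{n'}(S_n,Y_n)|S_0=s,Y_0=y]\le m\log M,
\]
because, given $Y_1^n$, later outputs depend on $X_1^n$ only through $S_n$. So $u_n=\EE v_n(S_0,0)$ is additive in $n$ up to $Km$, and $|u_n-n\lim_l u_l/l|\le Km$. The limit is $I(q)$, since conditioning on $S_0$ changes a mutual information by at most $m\log M$. Each $u_n$ is continuous in $q$, and hence so is $I$.
\end{proof}

We now recall the GBAA~\cite{Kav,VKAL}, run on the trellis of the source. Let $\mu$ have positive transition probabilities. For a word $u$ of length $\ell$ and an edge $w$, define
\begin{equation}\label{Tvalues}
a(u)=\EE\big[\log\PP(X_1^\ell=u|Y)\,\big|\,X_1^\ell=u\big],\qquad T(w)=a(w)-a(w^-).
\end{equation}
Let $\lambda$ and $b$ be the Perron eigenvalue and right eigenvector of the matrix with entry $e^{T(w)}$ at $(w^-,w^+)$ and zeros elsewhere. The next iterate $\mu'$ has transition probabilities
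\begin{equation}\label{update}
P'(w)=\frac{e^{T(w)}\,b(w^+)}{\lambda\,b(w^-)}.
\end{equation}
Let $Q$ be the law of $Y$ and $Q_u$ its law given $X_1^\ell=u$. By Bayes' rule,
\begin{equation}\label{dG}
d(u):=a(u)-\log\mu(u)=D(Q_u\|Q),\qquad G(w):=T(w)-\log P(w)=d(w)-d(w^-).
\end{equation}

\section{Quasi-Locality of the Update}\label{sec:local}

Call a sequence \emph{rapid} if it decays faster than every power. Fix a rapid sequence $(r_\ell)$. An order-$m$ chain is \emph{$(r_\ell)$-regular} if it arises from the normalization~(\ref{update}) with $T$ replaced by $\sum_{\ell=1}^{m+1}\varphi_\ell$, where $\varphi_\ell$ is a function of the last $\ell$ symbols and $|\varphi_\ell|\le r_\ell$. Shifting a term inside the window, or adding a constant, does not change the chain.

In this section $\mu$ is $(r_\ell)$-regular. The constants $K$ and the nonincreasing rapid sequences $(\eps_\ell)$ depend only on $(r_\ell)$ and the channel, and may change from line to line. Let $\pi_j$ be the conditional law of $X$ given $Y_{\le j}$, for $j\le\infty$.

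\begin{lemma}\label{lem:past}
Let $z,z'$ be two values of $X_{\le n}$. Under $\mu$ or any $\pi_j$, the conditional laws of $X_{>n}$ given $z$ and given $z'$ have density ratio within $\exp(\pm K(1+Y_n^2+Y_{n+1}^2))$. If $z$ and $z'$ agree in their last $\ell\ge1$ symbols, the ratio is within $e^{\pm\eps_\ell}$. Furthermore, the conditional probability of any value of $X_0$, given all the other inputs, is at least $\exp(-K(1+Y_{-1}^2+Y_0^2+Y_1^2))$.
\end{lemma}

\begin{proof}
Up to factors that depend only on its first and last states, $\mu$ gives a word the weight $\exp\sum\varphi_i$, where the sum is over all positions and lengths $i$. The terms that involve both a disagreement of $z,z'$ and a symbol after time $n$ have total size at most $\sum_{i>\ell}ir_i$. Conditioning on the outputs multiplies the weight by factors $f$. Only one of these links $z$ to the future, and it involves only the last symbol of $z$. Only two of them involve $X_0$. Now apply Lemma~\ref{lem:channel}~a), and let $j\to\infty$ for $\pi_\infty$.
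\end{proof}

The factors $f$ are unbounded below, so the influence of distant outputs is small only with high probability. The next lemma adapts the usual coupling for chains with complete connections~\cite{BFG}.

\begin{lemma}\label{lem:future}
For every $j\ge0$ there is an event $\mathcal G_j$, determined by $Y_1^j$, such that $\PP(\mathcal G_j^c|X=x)\le\eps_j$ for all $x$, and such that on $\mathcal G_j$ the laws of $X_{\le0}$ under $\pi_j$ and $\pi_{j'}$ have density ratio within $e^{\pm\eps_j}$ for all $j<j'\le\infty$.
\end{lemma}

\begin{proof}
For bounded $j$ we may take $\mathcal G_j=\emptyset$, so let $j$ be large.

{\bf Step 1.} Choose $\kappa>0$ with $\kappa\sigma_B^2+\sigma_B^4<1$, and let $\xi_i=\kappa Y_{2i}^2+Y_{2i+1}^2$. By Lemma~\ref{lem:channel}~b) there are $\vartheta<1$ and $R$ such that $\EE[\xi_{i+1}|X,Y_{\le 2i+1}]\le\vartheta\xi_i$ whenever $\xi_i>R$. Call the time $2i$ \emph{good} if $\xi_i\le R$. Iterating this inequality shows that, given $X$, an interval of length $\ell$ contains no good time with probability at most $Ke^{-\ell/K}$.

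Take $\ell=\lfloor\sqrt j\rfloor$ and place $\lfloor j/(8\ell)\rfloor$ disjoint blocks of length $2\ell$ in $[1,j/4]$. Let $\mathcal G_j$ be the event that $[j/2,j)$ and the first half of every block contain good times. Its complement has rapidly decaying probability.

{\bf Step 2.} On $\mathcal G_j$, couple $\pi_j(\cdot|z)$ and $\pi_j(\cdot|z')$, where $z,z'$ are values of $X_{\le0}$. By Lemma~\ref{lem:past}, the $\ell$ symbols that follow a good time can be made equal with probability at least $1/K$, whatever has happened before. Try this in each block in turn. After the first success, the entire futures can be made equal with probability at least $e^{-\eps_\ell}$. So the two copies agree after time $j/4$, except with probability $\eps_j$.

{\bf Step 3.} For finite $j'$, the law $\pi_{j'}$ is $\pi_j$ reweighted by a positive function $F$ of $X_j^{j'}$. Let $n\in[j/2,j)$ be good and put $F_n=\EE_{\pi_j}[F|X_{\le n}]$. By Lemma~\ref{lem:past}, $\max F_n\le K\min F_n$, and $F_n$ changes by a factor of at most $e^{\eps_j}$ when only symbols at times $\le j/4$ are altered. Step 2 gives
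\[
\EE_{\pi_j}[F|z]\le(e^{\eps_j}+K\eps_j)\,\EE_{\pi_j}[F|z'].
\]
This proves the claim, with $j'=\infty$ following by martingale convergence.
\end{proof}

Write $D(\nu\|\mu)$ for the relative entropy rate of two stationary inputs.

\begin{proposition}\label{prop:local}
a) The next iterate $\mu'$ is $(r_\ell+\eps_\ell)$-regular.

b) For every stationary Markov input $\nu$, of any order,
\[
I(\nu)-\eps_m\le\int G\,d\nu\le I(\nu)+D(\nu\|\mu)+\eps_m.
\]
\end{proposition}

\begin{proof}
Define
\[
\psi_{i,j}=\log\frac{\pi_j(X_0|X_{-i}^{-1})}{\mu(X_0|X_{-i}^{-1})},\qquad
\beta_{i,j}=\EE[\psi_{i,\infty}|X_{-i}^j].
\]
By the chain rule and stationarity, for a word $u$ of length $n$,
\begin{equation}\label{dsum}
d(u)=\sum_{i+j=n-1}\beta_{i,j}(u),
\end{equation}
where the origin in $\beta_{i,j}$ is placed at the $(i+1)$-st symbol of $u$. By Lemmas~\ref{lem:past} and~\ref{lem:channel}~b), the variables $|\psi_{i,j}|^{p_0/2}$ have bounded expectation given $X$. So, by H\"older's inequality, events of rapidly decaying probability make rapidly decaying contributions. We claim that
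\begin{equation}\label{increments}
|\beta_{i,j+1}-\beta_{i,j}|\le\eps_j,\qquad|\beta_{i+1,j}-\beta_{i,j}|\le\eps_i.
\end{equation}

{\bf Proof of~(\ref{increments}).} Lemma~\ref{lem:future} gives $\EE[|\psi_{i,\infty}-\psi_{i,j}|\,|X]\le\eps_j$. By causality, $\EE[\psi_{i,j}|X]$ is a bounded function of $X_{\le j}$. Adding $X_{j+1}$ to the conditioning on $X_{-i}^j$ changes the law of $X_{\le j}$ by a factor within $e^{\pm\eps_j}$, by Lemma~\ref{lem:past} and Bayes' rule. This proves the first bound.

For the second we may assume $i\ge2$. Lemma~\ref{lem:past} gives $|\psi_{i,\infty}-\psi_{\infty,\infty}|\le\eps_i$. The variable $\psi_{\infty,\infty}$ is a function of $X_{\le0}$ and $Y_{\ge-1}$, and it changes by at most $\eps_i$ when $X_{<-i}$ is altered. For two inputs that agree on $[-i,\infty)$, the outputs can be coupled to agree on $[-1,\infty)$ except with probability $K\sigma_B^{i-1}$. Hence $\EE[\psi_{\infty,\infty}|X]$ is within $\eps_i$ of a bounded function of $X_{\ge-i}$. Adding $X_{-i-1}$ to the conditioning on $X_{-i}^j$ changes the law of $X_{\ge-i}$ by a factor within $e^{\pm\eps_i}$. This proves the second bound.

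{\bf Proof of a).} Let $h=\lfloor m/2\rfloor$. By~(\ref{dG}) and~(\ref{dsum}), up to shifts of individual terms, $G$ equals
\begin{equation}\label{Gsplit}
\beta_{h,m-h}+\sum_{i=0}^{h-1}(\beta_{i,m-i}-\beta_{i,m-i-1})+\sum_{i=h+1}^m(\beta_{i,m-i}-\beta_{i-1,m-i}).
\end{equation}
By~(\ref{increments}), the two sums have size at most $\eps_m$, and each of their terms involves at most $m+1$ consecutive symbols. Telescoping along the indices $(\lfloor\ell/2\rfloor,\lceil\ell/2\rceil)$, $0\le\ell\le m$, writes $\beta_{h,m-h}$ as a sum of functions of $\ell+1$ consecutive symbols, of size at most $\eps_\ell$. Since $T=\log P+G$, this proves a).

{\bf Proof of b).} By~(\ref{increments}), $\beta_{i,j}$ converges uniformly to a function $\beta$ as $i,j\to\infty$. Then~(\ref{Gsplit}) gives $|\int G\,d\nu-\int\beta\,d\nu|\le\eps_m$, and~(\ref{dsum}) gives $\int\beta\,d\nu=\lim_n\frac1n\sum_{|u|=n}\nu(u)d(u)$. Let $I_n^*$ be the mutual information between a word $u\sim\nu$ of length $n$ and an output $Y\sim Q_u$. Then
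\[
\sum_u\nu(u)d(u)=I_n^*+D\Big(\sum_u\nu(u)Q_u\,\Big\|\,\sum_u\mu(u)Q_u\Big).
\]
By data processing, the last term lies between $0$ and $nD(\nu\|\mu)+o(n)$. Let $m'$ be the larger of the orders of $\mu$ and $\nu$. Given $u_1^{m'}$, the outputs up to time $m'$ are independent of $u$. Given the outputs up to time $n$, later outputs depend on $u$ only through its last $m$ symbols. So Lemma~\ref{lem:rate}, applied to $\nu$, gives $I_n^*=nI(\nu)+O(m')$, and b) follows.
\end{proof}

\section{A Self-Enforcing Code}\label{sec:code}

In this section $\alpha_1,\alpha_2$ and $\sigma_E$ are fixed. We choose, in this order, an integer $r\ge4$, a large integer $j\ge480r$, a large spacing $S$, and small positive numbers $c_0$, $\tau$, $\sigma_0$. Then $\sigma_A,\sigma_B\le\sigma_0$ are arbitrary, $m$ is large, and $L=\lfloor c_0m\rfloor$.

{\bf Displays.} A \emph{payload} is $z=(o,c,\rho_0,\rho_1)\in\FF\times\mathbb Z_4\times\FF^{5j}\times\FF^{5j}$. We call $o$ its \emph{orientation}, and $\bar z$ denotes $z$ with $o$ flipped. Split $\rho_0$ into a bit $o'$, two strings $h^L,h^R$ of $2j$ bits each, and $j-1$ remaining bits. Put
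\[
\nor(z)=(o,c,\rho_o),\qquad\rar(z)=(o',c+1,\rho_0+\rho_1).
\]
Given \emph{masks} $\omega,\omega'\in\FF^{2j}$, the left and right \emph{displays} of $z$ are
\[
\Phi^L(z;\omega)=\begin{cases}\rar(z),&h^L=\omega,\\ \nor(z),&h^L\ne\omega,\end{cases}\qquad
\Phi^R(z;\omega')=\begin{cases}\rar(z),&h^R=\omega',\\ \nor(\bar z),&h^R\ne\omega'.\end{cases}
\]
Call $z$ \emph{ambiguous} for these masks if $h^L=\omega$ and $h^R=\omega'$.

\begin{lemma}\label{lem:display}
Fix the masks, and let $\Phi(z)=(\Phi^L(z),\Phi^R(z))$.

a) The fiber of $\Phi$ through $z$ has $2^j$ elements if $z$ is ambiguous, and one element otherwise.

b) For every $z$, the pair $(\Phi^L(z),\Phi^R(\bar z))$ has a preimage under $\Phi$. It has $2^j$ preimages if $h^L\ne\omega$ and $h^R\ne\omega'$.
\end{lemma}

\begin{proof}
The pair $\Phi(z)$ reveals which displays have the form $\rar$. If exactly one does, the $\mathbb Z_4$ entries differ by $+1$ or $-1$, according to which one. If neither does, these entries agree and the first bits differ. If both do, the displays are equal. In the first two cases $z$ can be read off. In the last, every value of the common display occurs, and it leaves $o$ and the $j-1$ remaining bits free. This proves a).

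For b), note that $h^L$, $h^R$ and $\rar$ do not depend on $o$. So $z$ is a preimage if $h^R=\omega'$, and $\bar z$ is one if $h^L=\omega$. Otherwise the pair consists of two equal displays $\nor(z)$.
\end{proof}

{\bf The alphabet.} An \emph{item} is a triple $(z,\omega^L,\omega^R)$ of a payload and two masks, regarded as a vector in $\FF^k$ with $k=14j+3$. A symbol is a tuple $x=(x^{(0)},\dots,x^{(r)})$ of items, called its \emph{registers}. Thus $M=2^{k(r+1)}$. The \emph{label} of $x$ consists of
\begin{itemize}
\item the masks in all $r+1$ registers;
\item the left display of the payload in register $0$, under the mask $\omega^L$ in register $r$;
\item the right display of the payload in register $r$, under the mask $\omega^R$ in register $0$.
\end{itemize}
Number the labels by integers. One fixed bit of $\rho_1$ in register $1$ is called the \emph{parity bit}. The voltage level of $x$ is
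\[
\lev(x)=S\cdot(\text{number of the label})+2\cdot(\text{parity bit})+e(x),
\]
where the offsets $e(x)\in[0,1)$ are distinct. We identify symbols with their levels. The receiver sees labels very reliably and the parity bit through noise, while symbols with the same label differ in level by less than $3$.

The next two lemmas are proved in the appendices.

\begin{lemma}\label{lem:bhatt}
There are $\gamma_1\in(0,1)$, depending only on $\alpha_2-\alpha_1$, and $\gamma_2=\gamma_2(S)>0$, tending to $0$ as $S\to\infty$, with the following property. Put
\[
\kappa(x,x')=e^\tau\,\gamma_1^{\,1\{\text{parity bits differ}\}}\,\gamma_2^{\,1\{\text{labels differ}\}}.
\]
There is $V(y)=1+\theta y^2$, with $0<\theta\le1$, such that for sufficiently small $\sigma_0$ the densities $f=f(\cdot|x_-,x,y')$ and $f'=f(\cdot|x'_-,x',y')$ always satisfy
\[
\int\sqrt{ff'}\,V\,dy\le\kappa(x,x')V(y'),\qquad D(f\|f')\le\tfrac12(\lev(x)-\lev(x'))^2+\tfrac12.
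\]
\end{lemma}

\begin{lemma}\label{lem:conv}
There is an absolute constant $\eps_0>0$ such that, for every $k$ and all large $L$, there are $g_1,\dots,g_L\in\FF^k$ with the following property. Write $(g*\xi)_n=\sum_i\langle g_i,\xi_{n-i}\rangle$. If $\xi\in(\FF^k)^{\mathbb Z}$ and $\xi_0\ne0$, then at least $\eps_0L/k$ of the times $n\in[-4L,4L]$ have $\xi_n\ne0$ or $(g*\xi)_n\ne0$.
\end{lemma}

{\bf The code.} Let $\mathsf D$ be the delay operator and $n_0=\lfloor m/8\rfloor$. We define an $\FF$-linear filter $\Gamma$ on sequences of $r$ registers, numbered $0,\dots,r-1$. Let $o_1$ and $o_2$ be the orientations in registers $1$ and $2$, and let $h_1,h_2,\dots$ run periodically through $\FF^{kr-1}$. The filter performs the following operations in order:
\begin{enumerate}
\item add $\sum_{i=1}^{n_0}\langle h_i,\mathsf D^i(\text{all coordinates other than }o_1)\rangle$ to $o_1$;
\item add $(\mathsf D+\dots+\mathsf D^{n_0})\,o_1$ to $o_2$;
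\item add $g*(\text{register }0)$ to the parity bit.
\end{enumerate}
Each operation is an involution. We take $c_0\le1/100$. Then $\Gamma$ and $\Gamma^{-1}$ are matrix polynomials in $\mathsf D$ of degree at most $m/4$, with constant term the identity. They alter only $o_1$, $o_2$ and the parity bit.

Let the superscripts $-$ and $+$ on a sequence of symbols select its first $r$ and its last $r$ registers. For an input $X$, define $Z$ by $Z^-=\Gamma X^-$ and $Z^{(r)}=X^{(r)}$. Define the \emph{syndrome}
\[
\chi=\Gamma^{-1}Z^++\mathsf D^mX^-.
\]
Then $\chi_n$ is $X_n^++X_{n-m}^-$ plus a linear function of $X_{n-m+1}^{n-1}$, so it is a function of the edge at time $n$. Call the edge \emph{allowed} if $\chi_n=0$, and \emph{forbidden} otherwise. Every state has $2^k$ allowed outgoing edges, indexed by $X_n^{(0)}$, and $2^k$ allowed incoming edges. Let $P^\circ$ choose uniformly among the allowed outgoing edges. Its stationary law is uniform.

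Write $\zeta_n=X_n^{(0)}$ for the item that enters at time $n$. Applying $\Gamma$ to $\chi$ gives
\begin{equation}\label{delay}
Z_n^{(0)}=\zeta_n,\qquad Z_n^{(i+1)}=Z_{n-m}^{(i)}+(\Gamma\chi)_n^{(i)}\quad(0\le i<r).
\end{equation}
So $X_n$ is a function of $(\zeta,\chi)$ on $[n-rm,n]$. On an allowed path we have $Z_n=(\zeta_n,\zeta_{n-m},\dots,\zeta_{n-rm})$. Item $n$ is then displayed at time $n$ under the mask $\omega^L$ of item $n-rm$, and at time $n+rm$ under the mask $\omega^R$ of item $n+rm$.

Put $n_1=(r+1)m$. On allowed paths, the state is a function of the last $n_1$ items. This function is onto, and $2^{kn_1}=M^m$, so it is a bijection. We will use two consequences.
\begin{itemize}
\item Any two states are joined by exactly one allowed path of length $n_1$.
\item Continue any edge at time $0$ in both directions according to $P^\circ$. Then the items in $[-n_1,0]$ are fixed, and all other items are independent and uniform.
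\end{itemize}

{\bf The trap.} Let $\eta=m^{-3}$. Let $\Omega$ be the compact set of transition matrices such that
\[
P(w)\le\delta\ \text{ for forbidden }w,\qquad P(w)\le e^\eta P(w')\ \text{ for allowed }w,w'\text{ with }w^-=w'^-.
\]
Here $\delta=\delta(m)>0$ is chosen last, as small as needed. As $\delta\to0$, the set $\Omega$ shrinks to the set $\Omega_0$ defined by $\delta=0$. For $P\in\Omega$,
\begin{equation}\label{mixing}
\text{every entry of }P^{n_1}\text{ is }M^{-m}(1+O(m^{-2})).
\end{equation}

We work on a finite horizon $[0,n]$, with any law of $(S_0,Y_0)$ that satisfies $\EE[Y_0^2|S_0]\le K$. For an edge $u$ at time $t$, or a state $u$ at time $t-1$, let $a_t(u)=\EE[\log\PP(u|Y_0^n)\,|\,u]$. In the stationary regime, $a_t(u)\to a(u)$ as $t,n-t\to\infty$, by martingale convergence.

\begin{proposition}\label{prop:allowed}
There are $c_1>0$, independent of $m$, and $t_0=t_0(m)$ such that for all $P\in\Omega$ and $t,n-t\ge t_0$:

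a) $-e^{-c_1m}\le a_t(u)\le0$ for every state and every allowed edge $u$;

b) $H(X_t|Y_t^n,S_{t-1}=s,Y_{t-1}=y)\le e^{-c_1m}V(y)$ for all $s$ and $y$.
\end{proposition}

\begin{proof}
{\bf Step 1.} We use the error events of Viterbi's bound~\cite{Vit}. An \emph{event} is a pair of path segments that start in a common state, end in a common state, and have different states in between. At the ends of the horizon, the common state is not required. For an event whose first segment is the true one, let $\Lambda$ be the factor by which a path's posterior probability changes when the true segment is replaced by the other one. It depends only on the event and on the outputs.

If a path does not share the true edge at time $t$, undoing its event through $t$ gives a path that does. Hence
\[
-\log\PP(\text{true edge at }t|Y_0^n)\le\log\Big(1+\sum\Lambda\Big)\le\sum\sqrt\Lambda,
\]
where the sums are over the events through $t$. The same bound holds for the state at time $t-1$. It also holds for $X_t$ given $S_{t-1}$, using only the events that start at $t$. Define
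\[
\Xi_P(w)=\sum\prod_i\sqrt{P(w_i)P(w_i')}\,\kappa(x_i,x_i').
\]
Here the sum is over all finite events on $\mathbb Z$ whose first segment has the edge $w$ at time $0$, and $w_i,w_i'$ and $x_i,x_i'$ are the edges and symbols of the two segments. Iterate Lemma~\ref{lem:bhatt} and use~(\ref{mixing}). This bounds $-a_t(u)$ in a) by $K\max_w\Xi_P(w)$, and the entropy in b) by $KV(y)\max_w\Xi_P(w)$, apart from the events that reach $[0,n_1]$ or time $n$.

{\bf Step 2.} We bound $\Xi_{P^\circ}(w)$, with $\kappa$ replaced by $e^\tau\kappa$. It vanishes for forbidden $w$. For allowed $w$ it equals
\begin{equation}\label{xisum}
2^{-k}\,\EE\Big[\sum_{\zeta'}\prod_ie^\tau\kappa(x_i,x_i')\,\Big|\,w\Big],
\end{equation}
where $\zeta'$ ranges over the item sequences that form one event through $0$ with $\zeta$.

Let $\mathcal D$ be the support of $\xi=\zeta+\zeta'$. The event occupies $[\min\mathcal D,\max\mathcal D+n_1]$, and consecutive points of $\mathcal D$ are at most $n_1$ apart. Cut $\mathbb Z$ into blocks of length $L$, and suppose that $\mathcal D$ meets $B$ of them. Then the event has length at most $(r+3)mB$, and there are at most $K^B$ choices for these blocks.

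Apply Lemma~\ref{lem:conv} at a point of $\mathcal D$ in every tenth of these blocks. The resulting windows are disjoint, so
\[
|\mathcal D|+\operatorname{wt}(g*\xi)\ge\eps_1LB,\qquad\eps_1=\eps_0/(10k).
\]
The parity bit at time $i$ is a bit of $\zeta_{i-m}$ plus $(g*\zeta)_i$. Hence the parity bits of the two paths differ at no fewer than $\eps_1LB-2|\mathcal D|$ times.

Let $i\in\mathcal D$. If the labels agree at both times $i$ and $i+rm$, then item $i$ has the same masks and displays on both paths, and is displayed under the same masks. By Lemma~\ref{lem:display}~a), it is then ambiguous and $\zeta_i'$ is one of at most $2^j$ values determined by $\zeta$. Otherwise we charge a factor $\sqrt{\gamma_2}$ to $i$. Each time is charged by at most two items. So, for fixed $\mathcal D$,
\[
\sum_{\zeta'}\gamma_2^{\#\{\text{label differences}\}}\le\prod_{i\in\mathcal D}\big(2^j\,1\{i\text{ is ambiguous}\}+2^k\sqrt{\gamma_2}\big).
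\]
Since $2rm>n_1$, at least one of the items $i\pm rm$ lies outside $[-n_1,0]$. The mask that it supplies to item $i$ is uniform given $w$ and all the payloads, and different $i$ use independent masks. So the expectation of the product is at most $(2^{-j}+2^k\sqrt{\gamma_2})^{|\mathcal D|}$. For large $S$ this is at most $2^{(1-j)|\mathcal D|}$.

Summing over the subsets $\mathcal D$ of the chosen blocks bounds~(\ref{xisum}) by
\[
\sum_{B\ge1}\Big[K\exp\Big(2\tau(r+3)m+2^{1-j}\gamma_1^{-2}L-\eps_1L\log\frac1{\gamma_1}\Big)\Big]^B.
\]
Since $\eps_1$ is of order $1/j$, we can choose $j$ so that the second term in the exponent is at most a third of the last one in size. We choose $\tau$ so that the same holds for the first term. The sum is then exponentially small in $m$.

{\bf Step 3.} For $P\in\Omega_0$ we have $P\le e^\tau P^\circ$ entrywise, so Step 2 bounds $\Xi_P$. Now $\Xi_P$ is a sum over walks of a finite nonnegative matrix, indexed by pairs of distinct states and continuous in $P$. Every such pair lies on an event with allowed edges: extend both states in both directions with common items. So the finiteness in Step 2 forces the spectral radius of this matrix to be less than $1$ on $\Omega_0$. By compactness, for small $\delta$ the spectral radius stays bounded away from $1$ on $\Omega$, and $\Xi_P$ stays exponentially small in $m$. The events omitted in Step 1 then contribute amounts that decay geometrically in $\min(t,n-t)$, and we choose $t_0$ to make them negligible.
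\end{proof}

\begin{proposition}\label{prop:forbidden}
For $P\in\Omega$, $t,n-t\ge t_0$ and every forbidden edge $w$ with $P(w)>0$,
\[
a_t(w)\le\log P(w)-m.
\]
\end{proposition}

\begin{proof}
Shift time so that $w$ is at time $0$. By Bayes' rule and~(\ref{mixing}),
\begin{equation}\label{bayes}
a_t(w)-\log P(w)=D(Q_w\|Q)-m\log M+o(1).
\end{equation}
Draw the input $x$ given $w$. We will construct from it a random \emph{competitor} $x'$, with law $\nu$. Let $W_x$ denote the law of the output for the input $x$. Apply data processing to the pair $(x',Y)$ with $Y\sim W_x$, and then use convexity. This gives
\begin{equation}\label{variational}
D(Q_w\|Q)\le D(\nu\|\mu)+\EE D(W_x\|W_{x'}),
\end{equation}
where $\mu$ is the input law. We first evaluate the right side with $P^\circ$ continuing $w$ in both directions and with $\mu$ the stationary law of $P^\circ$.

{\bf Step 1.} The syndrome of $x$ is nonzero only at time $0$, so $\Gamma\chi$ is supported in $[0,m/4]$. By~(\ref{delay}), the entry $(\Gamma\chi)^{(l)}_i$ is added to item $i-(l+1)m$ as it passes from register $l$ to register $l+1$. Each item meets at most one such entry.

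Call an item \emph{damaged} if it meets an entry with $i=0$, or one with $l=1$ and $i\le L$. There are at most $L+r$ such items. Every other altered item has only its orientation changed, and lies in $[-3m,-2m+m/4]$. Call these items \emph{flipped}.

If $\chi_0$ has a nonzero coordinate other than $o_1$, operation 1 produces at least $n_0/2-2^{kr}$ ones in the coordinate $o_1$ of $\Gamma\chi$. Otherwise operation 2 produces $n_0$ ones in the coordinate $o_2$. So, for large $m$, at least $m/20-L\ge m/25$ items are flipped.

{\bf Step 2.} A flipped item $i$ with payload $z$ shows the displays $(\Phi^L(z),\Phi^R(\bar z))$. Replace its payload by a uniformly chosen preimage of this pair, which exists by Lemma~\ref{lem:display}~b). Do this independently for all flipped items, keep everything else in $\zeta$, and let $x'$ be the allowed path with these items.

The masks for item $i$ come from the items $i\pm rm$. These lie outside $[-n_1,0]$ because $r\ge4$, so the masks are uniform given $w$. Therefore the number $N$ of possible competitors satisfies
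\[
\EE\log N\ge(1-2^{1-2j})\,\frac m{25}\,j\log2\ge\frac{jm}{40}\ge12rm.
\]
Under $\nu$, the items outside $[-n_1,0]$ are independent and uniform. Given them, the items inside are uniform over $N$ possibilities. Hence
\[
D(\nu\|\mu)=(n_1+1)k\log2-\EE\log N\le m\log M+k\log2-12rm.
\]

{\bf Step 3.} The paths $x$ and $x'$ agree outside $[-3m,rm]$. By construction, their labels agree at each time $i$ for which none of the items $i,i-m,\dots,i-rm$ is damaged. Let $\Delta$ be the squared diameter of the set of levels, and choose $c_0$ so that $\Delta(r+1)c_0\le1/2$. The chain rule and Lemma~\ref{lem:bhatt} give
\[
D(W_x\|W_{x'})\le5\cdot2rm+\Delta(r+1)(L+r)\le11rm.
\]
So the right side of~(\ref{variational}) is at most $m\log M+k\log2-rm$.

{\bf Step 4.} Let $P\in\Omega$ be general and let $J=[-3rm,3rm]$. Use the same construction when $w$ is the only forbidden edge of $x$ in $J$. Otherwise, replace $x$ on $J$ by a fixed allowed path with the same end states. By the Markov property, $D(\nu\|\mu)$ equals the relative entropy of the restrictions to $J$. We bound $D(W_x\|W_{x'})$ by the same sum over $J$ as in Step 3.

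The resulting bound is continuous in $P$ and in the law of the state at the start of $J$, including at $P(w)=0$. For $P\in\Omega_0$, the laws on $J$ differ from those in Steps 1--3 by factors $1+O(m^{-2})$, and the terms of the bound are $O(m)$. So the bound changes by $o(1)$. By compactness, this remains true on $\Omega$ for small $\delta$. Now~(\ref{bayes}) gives $a_t(w)-\log P(w)\le k\log2-rm+o(1)\le-m$.
\end{proof}

\section{Main Results}\label{sec:main}

Let $\mu_t^{(m)}$ be the $t$-th iterate of the order-$m$ algorithm~(\ref{Tvalues})--(\ref{update}), started from the i.i.d.\ uniform input.

\begin{theorem}\label{thm:gbaa}
For every channel~(\ref{channel}), every $t\ge1$ and every $p>0$, there is a constant $K_{t,p}$ such that for all $m\ge1$,
\[
0\le C-I(\mu_t^{(m)})\le\frac{\log M}t+\frac{K_{t,p}}{m^p}.
\]
In particular, $\lim_{m\to\infty}\sup_tI(\mu_t^{(m)})=C$.
\end{theorem}

\begin{proof}
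The uniform input is regular with $r_\ell=0$. By Proposition~\ref{prop:local}~a) and induction, $\mu_0^{(m)},\dots,\mu_t^{(m)}$ are regular for one rapid sequence that depends on $t$ but not on $m$. So Proposition~\ref{prop:local}~b) holds for all of them with one rapid sequence $(\eps_m)$.

Consider one step $\mu\to\mu'$. By~(\ref{update}), every stationary Markov input $\nu$ satisfies
\begin{equation}\label{threepoint}
D(\nu\|\mu)-D(\nu\|\mu')=\int G\,d\nu-\log\lambda,
\end{equation}
since the terms in $\log b$ cancel by stationarity. Taking $\nu=\mu$ gives $\log\lambda\ge\int G\,d\mu\ge I(\mu)-\eps_m$. Taking $\nu=\mu'$ gives $\log\lambda=\int G\,d\mu'-D(\mu'\|\mu)\le I(\mu')+\eps_m$. Hence
\[
I(\mu')\ge I(\mu)-2\eps_m,\qquad D(\nu\|\mu)-D(\nu\|\mu')\ge I(\nu)-I(\mu')-2\eps_m.
\]
Sum the second inequality over the first $t$ steps, and use the first to compare each iterate with the last. Since $D(\nu\|\mu_0^{(m)})\le\log M$, we obtain
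\[
t\big(I(\nu)-I(\mu_t^{(m)})\big)\le\log M+2t^2\eps_m.
\]
Taking the supremum over $\nu$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:concave}
For every channel~(\ref{channel}) and all sufficiently large $m$, there are strictly positive $q,q'\in\mathcal Q_m$ such that
\[
I\Big(\frac{q+q'}2\Big)<\min\{I(q),I(q')\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:rate}, it suffices to find such $q,q'$ without the positivity requirement.

{\bf Step 1.} Name two of the levels $0$ and $1$. Fix $N\ge3$ and let $\ell=\lceil2m/3\rceil$. The input consists of independent frames of length $3\ell$, with a uniformly random phase. A frame is zero except for three fields, which start at positions $0$, $\ell$ and $2\ell$:
\[
F_1=1\,a\,1,\qquad F_2=1\,z_1\cdots z_N\,1,\qquad F_3=1\,b\,1\,1.
\]
The bits $z_i$ are independent and uniform. Put $\Pi=(-1)^{\sum z_i}$. Given $z$, the bits $a$ and $b$ are independent, with $\EE[(-1)^a|z]=\theta_1\Pi$ and $\EE[(-1)^b|z]=\theta_2\Pi$.

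For large $m$, every window of length $m$ contains a complete field flanked by $N+1$ zeros on each side. The length of this field reveals the phase. The window that precedes any symbol of a field contains the whole previous field. Since the fields form a Markov chain, the input is Markov of order $m$. No window of length $m+1$ meets three fields, and the law of two consecutive fields is affine in $\theta=(\theta_1,\theta_2)$. So the edge law $q_\theta$ is affine in $\theta$.

{\bf Step 2.} Given the phase, the posterior law of a frame depends only on three output segments $Y^{(1)},Y^{(2)},Y^{(3)}$, each running from one step before a field to one step after it. Let $m\to\infty$. By Lemma~\ref{lem:channel}~c), these segments converge in total variation to the outputs of three independent fixed channels with inputs $F_1,F_2,F_3$. The posterior entropy is a bounded function of the segments. Hence, with all quantities computed in the limiting model,
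\[
3\ell\,I(q_\theta)\longrightarrow\sum_{i=1}^3I(F_i;Y^{(i)})-I(Y^{(1)};Y^{(3)})-I(Y^{(2)};Y^{(1)},Y^{(3)}).
\]
The first sum does not depend on $\theta$, and the last term lies between $0$ and $I(\Pi;Y^{(2)})$.

The term $I(Y^{(1)};Y^{(3)})$ vanishes for $\theta=(1,0)$ and $\theta=(0,1)$. For $\theta=(\frac12,\frac12)$ it is a positive constant that does not depend on $N$. Indeed, $a$ and $b$ are then correlated, and $\EE[Y_n|X]=X_n+\EE U_n$, so the outputs at their positions are correlated.

{\bf Step 3.} It remains to show that $I(\Pi;Y^{(2)})\to0$ as $N\to\infty$. Given $Y^{(2)}$ and the odd-numbered bits $z_i$, the even-numbered bits are independent. By Lemma~\ref{lem:channel}~a), a bit whose three nearest outputs lie in $[-R,R]$ has conditional bias at most some $\vartheta_R<1$. By Markov's inequality, at least half of the even-numbered bits have this property, except with probability $K/R^2$. So
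\[
\EE\big|\EE[\Pi|Y^{(2)}]\big|\le\vartheta_R^{\lfloor N/4\rfloor}+K/R^2.
\]
Let $N\to\infty$ and then $R\to\infty$. Thus $q=q_{(1,0)}$ and $q'=q_{(0,1)}$ work for a large fixed $N$ and all large $m$.
\end{proof}

\begin{theorem}\label{thm:trap}
Fix $\alpha_1<\alpha_2$, $\sigma_E$ and $\eps\in(0,1)$. There are a finite set of levels $\mathcal X$, a number $\sigma_0>0$ and an integer $m_0$ such that, for all $\sigma_A,\sigma_B\in[0,\sigma_0]$ and all $m\ge m_0$, the following hold.

a) The rate $I$ has a local maximum on $\mathcal Q_m$ of value at most $\eps C$. It is attained at a primitive chain in which every state, though not every edge, has positive probability. It is also a local maximum in the transition probabilities.

b) There is a nonempty open set of positive order-$m$ transition matrices from which every iterate of~(\ref{update}) has rate at most $\eps C$.
\end{theorem}

\begin{proof}
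Use the construction of Section~\ref{sec:code} with $r\ge4/\eps$. For $P\in\Omega$, the rate is at most the entropy rate, so $I(P)\le k\log2+1$.

For comparison, use an i.i.d.\ uniform input on $2^{4j(r+1)}$ symbols with distinct masks. Their levels are at least $S-3$ apart. For small $\sigma_0$, the second moment of $Y_n-X_n$ is bounded independently of $S$. So for large $S$, Fano's inequality gives $C\ge4j(r+1)\log2-1$. Consequently
\[
I(P)\le\frac4{r+1}\,C\le\eps C\qquad\text{for all }P\in\Omega.
\]

{\bf Proof of b).} Let $P\in\Omega$ be positive. By Propositions~\ref{prop:allowed} and~\ref{prop:forbidden}, $|T(w)|\le e^{-c_1m}$ on allowed edges and $e^{T(w)}\le e^{1-m}P(w)$ on forbidden edges. Any two states are joined by exactly one allowed path of length $n_1$. So, for small $\delta$, every entry of the $n_1$-th power of the matrix $(e^{T(w)})$ is $1+o(\eta)$. Hence the Perron vector $b$ is constant up to a factor $1+o(\eta)$, and $\lambda>1$. By~(\ref{update}), $P'$ is again a positive element of $\Omega$. The interior of $\Omega$ is the required open set.

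{\bf Proof of a).} By Lemma~\ref{lem:rate}, $I$ attains its maximum over $\Omega$ at some $P^*$. We will show that neither family of constraints defining $\Omega$ is tight at $P^*$.

{\bf Step 1.} Let $P\in\Omega$. Consider two runs of the input and the channel, from different states. By~(\ref{mixing}), the inputs can be made to merge with probability at least $1/2$ in every $n_1$ steps. By Lemma~\ref{lem:channel}~c), the laws of (state, output) after $i$ steps are then within
\begin{equation}\label{tv}
K2^{-i/(2n_1)}+K\sigma_B^{\lfloor i/2\rfloor}
\end{equation}
in total variation, provided that the initial outputs have bounded second moments. Fix a state $s_0$ and put $I_n(P)=v_n(s_0,0)$. By~(\ref{additive}), (\ref{tv}) and Lemma~\ref{lem:rate}, $I_n(P)/n\to I(P)$.

{\bf Step 2.} Let $w,w'$ be edges of positive probability leaving a state $s$, and move probability from $w$ to $w'$ at unit speed. Let $\mathsf i=\log[\PP(X_1^n|Y_1^n)/\PP(X_1^n)]$ be the information density. The derivative of $I_n$ is
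\begin{equation}\label{derivative}
\sum_{t=1}^n\PP(S_{t-1}=s)\,\Delta_t,\qquad\Delta_t=\EE[\mathsf i\,|\,w'\text{ at }t]-\EE[\mathsf i\,|\,w\text{ at }t].
\end{equation}
The Markov property and the chain rule give
\[
\EE[\mathsf i\,|\,w\text{ at }t]=a_t(w)-\log P(w)+R_t(s)+\sum_{i=t}^{n-1}\EE[\iota_{n-i}(S_i,Y_i)\,|\,w\text{ at }t].
\]
Here $R_t(s)$ is the conditional mean of $\log[\PP(X_1^{t-1}|S_{t-1},Y_1^{t-1})/\PP(X_1^{t-1})]$, which is the same for $w$ and $w'$.

Suppose that $t_0\le t\le n-t_0-m^2$. On $\Omega$, each row of $P$ has entropy $k\log2+O(\eta^2)$. By Proposition~\ref{prop:allowed}~b), each term with $i<t+m^2$ therefore equals $k\log2+O(\eta^2)$. By~(\ref{tv}), the remaining terms for $w$ and $w'$ differ in total by an amount exponentially small in $m$. Therefore
\[
\Delta_t=[a_t(w')-\log P(w')]-[a_t(w)-\log P(w)]+O(m^{-4}).
\]
Let $w'$ be allowed. Propositions~\ref{prop:allowed} and~\ref{prop:forbidden} give $\Delta_t\ge\eta/4$ in each of two cases:
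\begin{itemize}
\item $w$ is forbidden;
\item $w$ is allowed and $P(w)\ge e^{\eta/2}P(w')$.
\end{itemize}
The other values of $t$ contribute to~(\ref{derivative}) an amount bounded independently of $n$, as long as $P(w)$ and $P(w')$ stay bounded away from $0$. This follows from~(\ref{tv}) and the bounds $\log\PP(w\text{ at }t)\le a_t(w)\le0$.

Integrate along a short segment in $\Omega$, divide by $n$, and let $n\to\infty$. We find that $I$ strictly increases under either move. The same holds for convex combinations of such moves.

{\bf Step 3.} If a forbidden edge had positive probability under $P^*$, we could move some of it to the allowed edges leaving the same state, in proportion to their probabilities. If a ratio of allowed probabilities equalled $e^\eta$, we could move a little probability from a largest to a smallest allowed edge at that state. Both moves stay in $\Omega$ and increase $I$, which is impossible.

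So $\Omega$ contains a neighborhood of $P^*$ in the set of all order-$m$ transition matrices, and $P^*$ is a local maximum. By~(\ref{mixing}) it is primitive, and all its states have positive probability. Edge laws near that of $P^*$ therefore have transition matrices near $P^*$, so it is a local maximum on $\mathcal Q_m$ as well.
\end{proof}

\section{Conclusion and Future Work}

For the one dimensional causal flash memory channel with $\sigma_B^2<1$, concavity in the edge probabilities fails at all large orders. For some sets of levels, local maxima far below the capacity persist at all large orders. Nevertheless, the generalized Blahut--Arimoto algorithm, started from the uniform input, approaches the capacity when the order is large compared with the number of iterations.

Our proof gives no useful bound on the order needed for a prescribed accuracy, and it does not determine the limit of the algorithm at a fixed order. We also do not know whether traps with a gap bounded away from zero exist for the small alphabets used in practice. Finally, Lemma~\ref{lem:future} uses the one dimensional structure in an essential way, so the two dimensional model of~\cite{AHKS} would need a different argument.

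\section*{Appendices}\appendix

\section{Proof of Lemma~\ref{lem:bhatt}}

Let $f_0$ be the density of $W_n+U_n$, and put $\mathrm{BC}(u)=\int\sqrt{f_0(y)f_0(y-u)}\,dy$. This function is continuous, is less than $1$ for $u\ne0$, and tends to $0$ at infinity. Set
\[
\gamma_1=\sup_{|u|\ge1}\mathrm{BC}(u),\qquad\gamma_2=\gamma_1^{-1}\sup_{|u|\ge S-3}\mathrm{BC}(u).
\]
Then $\mathrm{BC}(\lev(x)-\lev(x'))\le e^{-\tau}\kappa(x,x')$. So there is $\eps'\in(0,1)$ with $\mathrm{BC}(\lev(x)-\lev(x'))+2\eps'\le\kappa(x,x')$ for all $x,x'$.

Since $\sqrt{ff'}\le(f+f')/2$, we have $\int\sqrt{ff'}\,y^2dy\le K+\sigma_B^2y'^2$, where $K\ge1$ is uniform in $\sigma_A,\sigma_B\le1$. Take $\theta=\eps'/K$, $R=(\eps'\theta)^{-1/2}$ and $\sigma_0^2\le\eps'$. For $|y'|\le R$ and small $\sigma_0$, we have $\int\sqrt{ff'}\le\mathrm{BC}(\lev(x)-\lev(x'))+\eps'$. For $|y'|>R$, we have $\int\sqrt{ff'}\le1\le\eps'\theta y'^2$. In both cases the first inequality of the lemma follows.

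For the second, condition on $(U_n,E_{n-1})$ and use the convexity of relative entropy. For Gaussian laws with means $u,u'$ and variances $s,s'\ge1$, the relative entropy is at most $\frac12(u-u')^2+\frac12|s-s'|$. Here $|s-s'|\le\sigma_0^2\max_x\lev(x)^2\le1$ for small $\sigma_0$. \qed

\section{Proof of Lemma~\ref{lem:conv}}

Choose $g$ uniformly at random. Put $\eps=\eps_0/k$ and let $H_2$ be the binary entropy in bits. Call $\xi$ \emph{sparse} if $\xi_0\ne0$ and $\xi$ has fewer than $\eps L$ nonzero entries in $[-4L,4L]$. We show that, with positive probability, every sparse $\xi$ has at least $\eps L$ nonzero outputs $(g*\xi)_n$ in $J=[-3L,3L]$. These outputs depend only on the restriction of $\xi$ to $[-4L,4L]$.

{\bf Case 1.} For some coordinate of $\xi$, the restrictions to $J$ of its shifts by $1,\dots,L$ are linearly independent. Then some $L$ of the outputs in $J$ are jointly uniform, so $\xi$ fails with probability at most $2^{-L(1-H_2(\eps))}$. There are at most $2^{L(9H_2(\eps)+\eps_0)}$ sparse restrictions. For small $\eps_0$, the total failure probability tends to $0$ as $L\to\infty$.

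{\bf Case 2.} For every coordinate, these shifts are dependent. A dependence is a linear recurrence of order less than $L$, which can be run in both directions. So $\xi$ agrees on $[-3L,2L]$ with a nonzero periodic sequence $\xi'$, each coordinate of which satisfies such a recurrence. The outputs of $\xi$ and $\xi'$ agree on $[1,2L]$. Let $\rho\in[1,L]$ be the largest order among the minimal recurrences of the coordinates of $\xi'$. We use two facts.
\begin{itemize}
\item For given $\rho$, any $2\rho$ consecutive entries determine $\xi'$. Indeed, each coordinate of the difference of two candidates satisfies a recurrence of order at most $2\rho$.
\item Any $\rho$ consecutive outputs are jointly uniform. Indeed, in a coordinate of order $\rho$, the polynomial $\sum_ig_i\mathsf D^i$ is uniform modulo the minimal polynomial, so its contribution is uniform over all solutions of that recurrence.
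\end{itemize}
Place $\lfloor L/\rho\rfloor\ge L/(2\rho)$ disjoint segments of length $2\rho$ in $[1,2L]$. A sequence with fewer than $\eps L$ nonzero entries there has at most $4\eps\rho$ nonzero entries in each of at least half of the segments.

By the first fact and double counting, at most $2\cdot2^{\rho(2H_2(2\eps)+4\eps_0)}$ sequences $\xi'$ with a given $\rho$ arise from sparse $\xi$, and none does unless $4\eps\rho\ge1$. By the second fact and Markov's inequality, each of them fails with probability at most $2\cdot2^{-\rho(1-H_2(4\eps))}$. So the total failure probability in this case is at most
\[
\sum_{\rho\ge1/(4\eps_0)}4\cdot2^{-\rho(1-H_2(4\eps_0)-2H_2(2\eps_0)-4\eps_0)},
\]
which is less than $1/2$ for a small absolute constant $\eps_0$. \qed

\end{document}
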